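# Condensation in Synchronized Fisher–Rao Geodesics: Critical Weight and Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronized optimal transport interpolates between two measures on a primary space while also paying, with weight $c_2$, for the dynamics that a Markov kernel induces on a secondary space. In the pure reaction case mass cannot move, so one expects the interpolation to live where the endpoints live. We show that it need not: the geodesic may create a transient measure that is singular to both endpoints. We characterize all geodesics through a family of Sturm–Liouville operators, whose zero-energy ground states carry this condensate. We then find two sharp transitions. Condensation is possible between arbitrarily close endpoints exactly when $c_2\ge 1/2$. Below this weight the kernel-independent safe radius vanishes like $\sqrt{1-2c_2}$, and for $c_2\le1/3$ condensation never occurs. For smooth positive kernels and densities, condensation in the interior of a domain is possible exactly in dimension at least five. There the unique geodesic can have an atom at every intermediate time, and this is stable under perturbation of the data.

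## 1. Introduction

The dynamical formulation of optimal transport [2] reconstructs an evolution from two snapshots. Its unbalanced extension [6, 8, 9] lets mass grow and decay as well as move. When only growth and decay are allowed, one obtains the Fisher–Rao (FR) problem, whose geodesic is $\rho_t=((1-t)\sqrt{\bar\rho_0}+t\sqrt{\bar\rho_1})^2$. This path never visits a state that is absent from both snapshots, and it preserves smoothness and positivity.

For systems observed in several modalities, Cang and Zhao [5] introduced synchronized optimal transport, which adds up the actions of one evolution as seen in several spaces. Cang, Wang, Wei and Zhao [4] developed the unbalanced version (UnSyncOT), whose Monge form has since been applied to high-dimensional single-cell data [13]. They also singled out its pure reaction case, the synchronized Fisher–Rao (SyncFR) problem. When the spaces are linked by an embedding, they showed that the geodesic is the ordinary FR geodesic. When the link is a Markov kernel, they proved two-sided bounds on the optimal value and examined three special cases [4, Section 5.2]. Their formulation is in terms of densities.

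We ask whether synchronization can *invent states*. Is a SyncFR geodesic always absolutely continuous with respect to $\bar\rho_0+\bar\rho_1$? In trajectory inference, a negative answer means that a transient population in the reconstruction can be produced by the coupling alone.

We know of no earlier treatment of this question. The closest dynamical work is that of Bauer, Charon, Needham and Nishino [3], who prove existence of measure-valued unbalanced geodesics under affine path constraints. The closest mechanism is static. In multidimensional moment problems, the optimal measure can have a singular part on the zero set of a dual function, and an integrability condition makes this depend on the dimension; see Karlsson, Lindquist and Ringh [7] and Zhu and Zorzi [14]. The same mechanism underlies condensation of the ideal Bose gas, from which we take our terminology. We borrow this integrability idea in Section 5. In our problem the dual function is a ground-state energy generated by the unknown path.

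We answer the question in three parts.

- **(I) Structure.** Every geodesic is a uniquely determined regular part plus a condensate, which lives where this ground-state energy vanishes (Theorem 3.2).
- **(II) Critical weight.** A neighborhood of the diagonal that is free of condensation for all kernels exists exactly when $c_2<1/2$. Its radius has order $\sqrt{1-2c_2}$ as $c_2\uparrow1/2$ (Theorem 4.1).
- **(III) Critical dimension.** Smooth positive data can condense in the interior from dimension five, on a $C^2$ boundary from dimension four, and at a corner from dimension three, and in no lower dimension. We also characterize the interior sets on which the ground-state energy of condensing data can vanish (Corollary 5.3).

Consequently the problem posed over densities in [4] can fail to have a minimizer, and solutions of the full UnSyncOT problem can concentrate as the transport parameter tends to zero.

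## 2. Notations and Background of the Synchronized Fisher–Rao Problem

### 2.1. Useful Notations

Unless stated otherwise, $X$ and $Y$ are compact metric spaces and $dy$ is a finite measure with full support on $Y$. The kernel $k\in C(X\times Y)$ is strictly positive and satisfies $\int_Yk(x,y)\,dy=1$. We write
$$\mathcal T\rho(y)=\int_Xk(x,y)\,\rho(dx),\qquad \mathcal T^*f(x)=\int_Yk(x,y)f(y)\,dy .$$

The weights satisfy $c_1>0$, $c_2\ge0$ and $c_1+c_2=1$, and we put $\lambda=c_2/c_1$. The endpoints $\bar\rho_0,\bar\rho_1\in\mathcal M_+(X)$ have masses $M_0,M_1>0$, and $\bar\rho=\bar\rho_0+\bar\rho_1$. Together these objects are the *data*. A constant is *uniform* if it depends only on positive upper and lower bounds for $k,c_1,M_0,M_1$. A dot denotes the time derivative, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$.

### 2.2. Review of the Synchronized Fisher–Rao Action

A *path* is a weakly continuous curve $(\rho_t)_{t\in[0,1]}$ in $\mathcal M_+(X)$ that satisfies $\partial_t\rho_t=g_t\rho_t$ weakly, with
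$$E[\rho]=\frac14\int_0^1\!\!\int_Xg_t^2\,d\rho_t\,dt<\infty .$$
Its image $\xi=\mathcal T\rho$ is a path with growth rate $h=\mathcal T(g\rho)/\mathcal T\rho$. The Kantorovich SyncFR problem of [4], posed over measures, is
$$\mathrm{SFR}_{\mathrm K}^2(\bar\rho_0,\bar\rho_1)=4\inf_{\rho_{0,1}=\bar\rho_{0,1}}A[\rho],\qquad A[\rho]=c_1E[\rho]+c_2E[\mathcal T\rho].\tag{2.1}$$
Several secondary spaces are covered by taking $Y$ to be their disjoint union and $c_2$ their total weight. We use three standard facts.

**(F1)** If a finite measure $\nu$ dominates $\rho_0+\int_0^1\rho_t\,dt$, then $\rho_t=\psi_t^2\nu$ with
$$0\le\psi\in H^1(0,1;L^2(\nu))=L^2(\nu;H^1(0,1)),\qquad E[\rho]=\int_0^1\|\dot\psi_t\|_{L^2(\nu)}^2dt.$$
Conversely, every $\psi$ in this space, of any sign, defines a path with this energy. This is the chain rule in $t$, applied for $\nu$-a.e. $x$.

**(F2)** The functional $(\mu,\zeta)\mapsto\int|d\zeta/d\mu|^2d\mu$, set to $+\infty$ unless $\zeta\ll\mu$, is convex, one-homogeneous and weakly lower semicontinuous [1, Section 2.6]. Hence $E$ is subadditive, and it is lower semicontinuous under weak convergence at every time. Paths of bounded energy and initial mass are uniformly $\frac12$-Hölder in total variation, so they are precompact for this convergence.

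**(F3)** By Jensen's inequality, no Markov kernel increases $E$; compare [4, Theorem 5.2].

### 2.3. Review of Sturm–Liouville Ground States

For $V\in C[0,1]$ let
$$Q_V(f)=\int_0^1(\dot f^2-Vf^2)\,dt,\qquad e(V)=\min\{Q_V(f):f\in H_0^1(0,1),\ \|f\|_2=1\}.$$
The minimizer is unique up to sign, and we denote the positive one by $\phi_V$. The function $e$ is concave. It is also real analytic [11, Chapter 2].

If $e(V)>0$, the Dirichlet problem for $\ddot f+Vf=0$ is uniquely solvable, and nonnegative boundary values that are not both zero give a solution that is positive on $(0,1)$. For any $V$, integration by parts shows that every solution of $\ddot f+Vf=0$ satisfies
$$e(V)\int_0^1f\phi_V\,dt=\dot\phi_V(0)f(0)+|\dot\phi_V(1)|f(1).\tag{2.2}$$
In particular, a solution that is positive on $[0,1]$ forces $e(V)>0$.

**Lemma 2.1.** *Suppose that $\|V\|_\infty\le R$ and $e(V)\ge0$, and that $f\ge0$ solves $\ddot f+Vf=0$. Then, with $C=C(R)$,*
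$$C^{-1}\big(f(0)+f(1)\big)\le e(V)\|f\|_2\le C\big(f(0)+f(1)\big).$$

*Proof.* We may assume $\|f\|_2=1$. Since $0\le e(V)\le\pi^2+R$, both $f$ and $\phi_V$ lie in
$$\{u\in W^{2,\infty}(0,1):u\ge0,\ \|u\|_2=1,\ |\ddot u|\le(2R+\pi^2)u\}.$$
This set is compact in $C^1[0,1]$. By Gronwall's inequality its elements have no double zero. They are therefore positive on $(0,1)$ and have nonzero slope at any endpoint where they vanish. By compactness, $\int f\phi_V$, $\dot\phi_V(0)$ and $|\dot\phi_V(1)|$ lie between positive constants depending only on $R$. Now apply (2.2). ∎

## 3. Synchronized Geodesics and Their Condensates

We begin with an example that shows the mechanism. Its kernel has zero entries, but the computation is self-contained.

**Example 3.1 (Dropout).** Take three states $0,1,*$ and the endpoints $\delta_0,\delta_1$. The secondary space records states $0$ and $1$ faithfully with probability $1-a$ and as "missing" with probability $a\in(0,1)$. State $*$ is always recorded as missing. Then
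$$A=\int_0^1\Big[(1-ac_2)(\dot\psi_0^2+\dot\psi_1^2)+c_1\dot\psi_*^2+c_2\dot\chi^2\Big]dt,\qquad \chi^2=a(\psi_0^2+\psi_1^2)+\psi_*^2 .$$

If $\psi_*=0$, the integrand is $\dot r^2+r^2\dot\Theta^2$. Here $r$ is the modulus of $(\psi_0,\psi_1)$, and $\Theta$ is its polar angle multiplied by $\sqrt{1-ac_2}$. The best such path is a straight line in these polar coordinates, so $\ddot r=r\dot\Theta^2$ and $r^2\dot\Theta$ is constant.

Put $\omega=2/\sqrt{1-ac_2}$ and $f=r\sin(\omega\Theta)$. Then $f(0)=f(1)=0$ and $\ddot f=(1-\omega^2)\dot\Theta^2f$. Switching on $\psi_*^2=\varepsilon f^2$ changes $A$ by
$$\varepsilon(c_1\omega^2-1)\int_0^1\dot\Theta^2f^2dt+O(\varepsilon^2).$$
The leading term is negative when $c_2>3/(4-a)$. It then pays to create mass at $*$ in order to fill a temporary dip in the secondary signal.

We return to the general setting. For a path with $\mathcal T\rho=\chi^2$ and $0<\chi\in C^2([0,1];C(Y))$, define
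$$b_y=\frac{\ddot\chi(\cdot,y)}{\chi(\cdot,y)},\qquad V_x=\lambda\int_Yk(x,y)\,b_y\,dy,\qquad e(x)=e(V_x),\qquad Z=\{x:e(x)=0\}.\tag{3.1}$$
We abbreviate $Q_x=Q_{V_x}$ and $\phi_x=\phi_{V_x}$, and we call $Z$ the *critical set*.

**Theorem 3.2.**

*(a) Problem (2.1) has a minimizer. All minimizers have the same $\chi$, and $0<\chi\in C^\infty([0,1];C(Y))$.*

*(b) We have $e\ge0$ on $X$ and $\bar\rho(Z)=0$. Every minimizer has the form*
$$\rho_t(dx)=\Psi_x(t)^2\,\bar\rho(dx)+\phi_x(t)^2\,\eta(dx),\qquad\eta\in\mathcal M_+(Z),\tag{3.2}$$
*where $\ddot\Psi_x+V_x\Psi_x=0$ and $\Psi_x(i)=(d\bar\rho_i/d\bar\rho)^{1/2}(x)$ for $i=0,1$. The mass $\eta(X)$ is the same for all minimizers.*

*(c) The norms $\|\chi\|_{C^3([0,1];C(Y))}$ and $\|1/\chi\|_\infty$ are bounded by a uniform constant $C$, and*
$$C^{-1}e(x)^{-2}\le\|\Psi_x\|_2^2\le Ce(x)^{-2}\quad\bar\rho\text{-a.e.},\qquad\int_Xe^{-2}\,d\bar\rho\le C.\tag{3.3}$$

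*(d) Conversely, let $\rho=\psi^2\nu$ have the prescribed endpoints, with $0\le\psi\in C^2([0,1];L^2(\nu)\setminus\{0\})$. If the quantities (3.1) of this path satisfy $\ddot\psi+V\psi=0$ and $e\ge0$ on $X$, then $\rho$ is a minimizer.*

*Proof.* **Step 1: existence and mass bounds.** By (F3), the FR geodesic has $A\le M_0+M_1$. By (F2), a minimizer $\rho=\psi^2\nu$ exists. Its mass $M(t)$ equals both $\|\psi_t\|_{L^2(\nu)}^2$ and $\|\chi_t\|^2_{L^2(Y)}$, so $\int_0^1(\partial_t\sqrt M)^2dt\le A[\rho]$. Therefore
$$\big|2\sqrt{M(t)}-\sqrt{M_0}-\sqrt{M_1}\big|\le\sqrt{M_0+M_1}<\sqrt{M_0}+\sqrt{M_1},$$
and $M(t)$ stays between uniform positive constants.

**Step 2: the geodesic equation.** The map $\psi\mapsto\mathcal T(\psi^2\nu)$ is a bounded quadratic map from $L^2(\nu)$ to $C(Y)$, with values at least $(\min k)\|\psi\|^2$. Hence $F(\psi)=\mathcal T(\psi^2\nu)^{1/2}$ is smooth away from $0$. Each of its derivatives has a uniform bound on the annulus found in Step 1, independently of $\nu$. With adjoints taken in $L^2$,
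$$DF(\psi)^*f=\psi\,\mathcal T^*\big(f/F(\psi)\big).$$

By (F1), $\psi$ minimizes $\int\langle G(\psi)\dot\psi,\dot\psi\rangle dt$, where $G=c_1I+c_2DF^*DF\ge c_1I$. The integrated Euler–Lagrange equation shows that $G(\psi)\dot\psi$ is absolutely continuous. Since $G$ is invertible, bootstrapping shows that $\psi$ is smooth in time. Its speed is constant, so $c_1\|\dot\psi_t\|^2\le M_0+M_1$. The equation reads
$$c_1\ddot\psi+c_2DF^*\ddot\chi=0,\qquad\text{equivalently}\qquad G\ddot\psi=-c_2DF^*D^2F(\dot\psi,\dot\psi).$$
The second form and its time derivative give uniform bounds on the second and third derivatives of $\psi$. This proves the bounds on $\chi$, and hence a uniform bound on $V$. The first form is $\ddot\psi+V\psi=0$.

**Step 3: $e\ge0$.** Fix $x\in X$ and $f\in C_c^\infty(0,1)$, and add $\varepsilon f(t)^2\delta_x$ to $\rho_t$. By subadditivity, the primary energy increases by at most $\varepsilon\int\dot f^2$. The function $\chi$ becomes $\chi+\varepsilon f^2k(x,\cdot)/(2\chi)+O(\varepsilon^2)$ in $C^1$. After an integration by parts, minimality gives
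$$0\le\varepsilon c_1Q_x(f)+O(\varepsilon^2).$$
Thus $e(x)\ge0$.

**Step 4: the decomposition.** For $\nu$-a.e. $x$, the function $\psi(\cdot,x)$ is a nonnegative solution of $\ddot f+V_xf=0$. If $x\in Z$, its boundary values vanish by Lemma 2.1, so it is a multiple of $\phi_x$. If $x\notin Z$, it is determined by its boundary values. This proves $\bar\rho(Z)=0$ and (3.2).

Since $\Psi_x(0)^2+\Psi_x(1)^2=1$, Lemma 2.1 gives the first part of (3.3). The second part follows from
$$\int_X\|\Psi_x\|_2^2\,d\bar\rho+\eta(X)=\int_0^1M(t)\,dt.\tag{3.4}$$

**Step 5: sufficiency and uniqueness.** Let $\rho$ be as in (d). Let $\tilde\rho=\tilde\psi^2\nu$ be any path with the same endpoints, where $\tilde\psi\ge0$ and $\nu$ has been enlarged if necessary. With $q=\dot\chi/\chi$ we have $\dot q+q^2=b$, which gives Picone's classical identity
$$(\partial_t\tilde\chi)^2=(\partial_t\tilde\chi-q\tilde\chi)^2+\partial_t(q\tilde\chi^2)-b\tilde\chi^2 .$$
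Integrate this for both paths and subtract. The boundary terms cancel. Moreover $c_2\int b\tilde\chi^2dy=c_1\int V\tilde\psi^2d\nu$, and the equation for $\psi$ gives $Q_x(\tilde\psi)-Q_x(\psi)=Q_x(\tilde\psi-\psi)$. Hence
$$A[\tilde\rho]-A[\rho]=c_1\int_XQ_x(\tilde\psi-\psi)\,d\nu+c_2\int_0^1\!\!\int_Y(\partial_t\tilde\chi-q\tilde\chi)^2\,dy\,dt\ge0 .$$
This proves (d).

If $\tilde\rho$ is also minimal and $c_2>0$, then $\partial_t\tilde\chi=q\tilde\chi$, so $\tilde\chi=\chi$. If $c_2=0$, then $V=0$ and $\tilde\psi=\psi$. Finally, (3.4) determines $\eta(X)$. ∎

**Definition 3.3 (Condensation).** The data *condense* if $\eta\ne0$. Equivalently, $\rho_t\not\ll\bar\rho_0+\bar\rho_1$ for one, and then for every, $t\in(0,1)$ and minimizer $\rho$.

By Theorem 3.2(b), the minimizer is unique whenever $Z$ has at most one point.

**Lemma 3.4.** *Fix $X$ and $Y$. Suppose that $k^n\to k$ uniformly, $c_2^n\to c_2$, and $\bar\rho_i^n\to\bar\rho_i$ in total variation. Then any sequence of minimizers has a subsequence that converges weakly at every time to a minimizer for the limit data. Moreover $b^n\to b$ uniformly.*

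*Proof.* Take a minimizer $\psi^2\nu$ for the limit data, with $\nu$ dominating all the endpoints. Adding to $\psi$ a function that is affine in $t$ and tends to zero in $L^2(\nu)$ gives competitors for the $n$-th problems. Their actions converge to the limiting minimum. Together with (F2), this proves the first claim.

By uniqueness of $\chi$ and continuity of $k$, we get $\chi^n_t\to\chi_t$ in $C(Y)$ for each $t$. The uniform $C^3$ bound upgrades this to convergence in $C^2([0,1];C(Y))$. ∎

## 4. The Critical Weight ($c_2=1/2$)

We call the endpoints *$\delta$-close* if $\exp(-2\delta)\bar\rho_0\le\bar\rho_1\le\exp(2\delta)\bar\rho_0$. The *safe radius* $\delta_*(c_2)$ is the infimum of those $\delta$ for which some data with weight $c_2$ and $\delta$-close endpoints condense. The spaces and the kernel are arbitrary in this definition.

**Theorem 4.1.**

*(a) If $c_2\le1/3$, then $Z=\emptyset$ for all data.*

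*(b) There is an absolute constant $c>0$ such that $Z=\emptyset$ whenever $\lambda<1$ and the endpoints are $c\sqrt{1-\lambda}$-close.*

*(c) Let $\delta>0$ and $\theta=\arctan(\sinh\delta)$. If*
$$\lambda\theta^2>\pi^2(1-\lambda^2),\tag{4.1}$$
*then some data with finite $X,Y$ and $\delta$-close endpoints condense.*

*In particular, $\delta_*(c_2)=0$ if and only if $c_2\ge1/2$, and $\delta_*(c_2)\asymp\sqrt{1-2c_2}$ as $c_2\uparrow1/2$.*

The last assertion follows from (b) and (c), because $1-\lambda=(1-2c_2)/c_1$ and $\theta\sim\delta$ as $\delta\to0$. We prove (a) and (b) in Section 4.1, and (c) in Section 4.2.

### 4.1. Kernel-Independent Bound Estimates

Consider a minimizer. For $\nu$-a.e. $x$, the function $\psi(\cdot,x)$ is either zero or positive on $(0,1)$. Put $p_x=\dot\psi/\psi$, and let
$$\mu_{t,y}(dx)=\frac{k(x,y)\rho_t(dx)}{\xi_t(y)}$$
be the conditional law of $x$ given $y$. Differentiating $\chi^2=\int k\psi^2d\nu$ twice gives
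$$b_y(t)=-\int_XV_x(t)\,d\mu_{t,y}+\operatorname{Var}_{\mu_{t,y}}\big(p_x(t)\big),\qquad 0<t<1.\tag{4.2}$$
The same conditional variance appears in the proof of [4, Theorem 3.4]. Here (3.1) and (4.2) form a feedback loop with gain $\lambda$, driven by that variance.

*Proof of Theorem 4.1(a).* Let $w=t(1-t)$ and $B=\max_{t,y}w^2b_y\ge0$. By (3.1), $w^2V_x\le\lambda B$. Then (4.2) gives $w^2b_y\ge-\lambda B$, and (3.1) in turn gives $-w^2V_x\le\lambda^2B$.

Let $f$ solve $\ddot f+V_xf=0$ and be positive on $(0,1)$. Put $P=w\dot f/f-\dot w/2$ and $\tau=\log\frac t{1-t}\in\mathbb R$. Using $\dot w^2=1-4w$, we compute
$$\frac{dP}{d\tau}+P^2=\frac14-w^2V_x\le\frac14+\lambda^2B.\tag{4.3}$$
It follows that $P^2\le\frac14+\lambda^2B$. Otherwise $P$ would blow up at a finite $\tau$, forward if $P<0$ and backward if $P>0$.

Thus $w^2\operatorname{Var}(p)=\operatorname{Var}(P)\le\frac14+\lambda^2B$, and (4.2) yields
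$$B\le2\lambda^2B+\tfrac14 .$$
Since $\lambda\le\frac12$, we obtain $B\le\frac12$ and $w^2V_x\le\frac14$.

This is Nehari's disconjugacy condition [10], and the conclusion can be read off from (4.3). If $e(x)=0$, take $f=\phi_x$. Then $P$ runs from $\frac12$ at $\tau=-\infty$ to $-\frac12$ at $\tau=+\infty$. To rule this out, return to the variable $u=f/\sqrt w$, for which $P=u'/u$ with $'=d/d\tau$. Equation (4.3) says that $u''=(\frac14-w^2V_x)u\ge0$. So $u$ is positive and convex on $\mathbb R$ and tends to zero at both ends, which is impossible. ∎

*Proof of Theorem 4.1(b).* All constants in this proof are absolute.

**Step 1: solutions for small potentials.** Let $\|V\|_2\le1$ and $|\gamma|\le1$. Then $\int Vf^2\le\|f\|_\infty^2\le\frac14\int\dot f^2$ on $H_0^1$, so $e(V)>0$. The solution of $\ddot f+Vf=0$ with $f(0)=1$ and $f(1)=\exp\gamma$ satisfies $f=\ell+\mathcal G(Vf)$. Here $\ell$ is the affine interpolant, and the Green kernel obeys $0\le\mathcal G\le\frac14$ and $|\partial_t\mathcal G|\le1$.

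The Neumann series gives $|f-\ell|\le\frac13\max\ell$, so $f\ge\exp(-1)-\frac13>0$. It also shows that
$$(V,\gamma)\longmapsto p_{V,\gamma}=\dot f/f\in C[0,1]$$
is bounded and Lipschitz, with $V$ measured in $\|\cdot\|_2$.

**Step 2: the error is quadratic.** Let the endpoints be $\delta$-close with $\delta\le1$. Put $N=\max_y\|b_y\|_2$ and assume $\lambda N\le1$. Then $\|V_x\|_2\le\lambda N\le1$, so $Z=\emptyset$ and $p_x=p_{V_x,\gamma_x}$ with $|\gamma_x|\le\delta$.

Fix $y$, write $\mu_t=\mu_{t,y}$, and set
$$\bar V=\int V_x\,d\mu_0,\qquad \sigma^2=\int\|V_x-\bar V\|_2^2\,d\mu_0,\qquad d_x=\|p_x-p_{\bar V,0}\|_\infty,\qquad D^2=\int d_x^2\,d\mu_0 .$$
By Step 1, $d_x\le C$ and $D^2\le C(\sigma^2+\delta^2)$. The density $d\mu_t/d\mu_0$ is $\exp\big(2\int_0^t(p_x-p_{\bar V,0})\big)$ divided by its $\mu_0$-mean. It is therefore at most $C$, and it differs from $1$ by at most $C(d_x+D)$.

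Rewrite (4.2) as
$$b_y=-\bar V-\int(V_x-\bar V)\,d(\mu_t-\mu_0)+\operatorname{Var}_{\mu_t}(p_x).$$
The last two terms have $L^2$ norms at most $C\sigma D$ and $CD^2$. Hence, for some $C_0\ge1$,
$$\|b_y\|_2\le\|\bar V\|_2+C_0(\sigma^2+\delta^2).\tag{4.4}$$

**Step 3: averaging absorbs the error.** In the Hilbert space $L^2(0,1)$ we have
$$\|\bar V\|_2^2+\sigma^2=\int\|V_x\|_2^2\,d\mu_0\le\lambda^2N^2.$$
Since $\lambda<1$, this gives $\sigma^2\le2N(\lambda N-\|\bar V\|_2)$. Inserting this in (4.4) and maximizing over $y$, we find
$$N\le\frac1{2C_0}\quad\Longrightarrow\quad N\le\lambda N+C_0\delta^2.\tag{4.5}$$

**Step 4: continuation.** Suppose that $\delta^2\le(1-\lambda)/(4C_0^2)$. Keep the kernel and endpoints fixed, and let $N(s)$ be the value of $N$ for the weight ratio $s\in[0,\lambda]$. It is continuous by Lemma 3.4.

At $s=0$ we have $V=0$, and (4.4) gives $N(0)\le1/(4C_0)$. By (4.5), $N(s)$ never lies in $(1/(4C_0),1/(2C_0)]$. Thus $N(\lambda)\le1/(4C_0)$, and $Z=\emptyset$. ∎

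### 4.2. Amplification along a Chain of Rare States

A *$\delta$-system* consists of finite sets $X,Y$, a stochastic matrix $(k_{xy})$ with no zero column, and positive functions $\psi_x\in C^2[0,1]$ with $|\log(\psi_x(1)/\psi_x(0))|\le\delta$, such that
$$\frac{\ddot\psi_x}{\psi_x}+\lambda\sum_yk_{xy}b_y=0,\qquad b_y=\frac{\ddot\chi_y}{\chi_y},\qquad\chi_y^2=\sum_xk_{xy}\psi_x^2 .\tag{4.6}$$
Zero entries of $k$ are allowed here. Fix $\lambda,\delta>0$, and let $\mathcal B$ be the closure in $C[0,1]$ of the set of all $b_y$ that occur in $\delta$-systems. The one-point system with $\psi\equiv1$ shows that $0\in\mathcal B$.

**Lemma 4.2.**

*(a) Every $\delta$-system is a limit of $\delta$-systems with strictly positive kernels, with $\psi$ converging in $C^2$.*

*(b) Let $b\in\mathcal B$ and $0\le s\le\lambda$ satisfy $e(sb)>0$. Let $f_1,\dots,f_r$ be positive solutions of $\ddot f+sbf=0$ with $|\log(f_i(1)/f_i(0))|\le\delta$, and put $\chi=(\sum_if_i^2)^{1/2}$. Then $\ddot\chi/\chi\in\mathcal B$.*

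*Proof.* Regard the left side of (4.6) as a smooth map from positive $C^2$ functions with fixed boundary values to continuous functions. Its derivative in the direction $(\psi_xu_x)_x$, where $u(0)=u(1)=0$, is
$$\psi_x^{-2}\partial_t(\psi_x^2\dot u_x)+\lambda\sum_yk_{xy}\chi_y^{-2}\partial_t(\chi_y^2\dot U_y),\qquad U_y=\chi_y^{-2}\sum_xk_{xy}\psi_x^2u_x .$$
Multiplying by $-\psi_x^2u_x$, summing and integrating gives
$$\int_0^1\Big(\sum_x\psi_x^2\dot u_x^2+\lambda\sum_y\chi_y^2\dot U_y^2\Big)dt.$$
Hence the derivative is injective. After row $x$ is multiplied by $\psi_x^2$, the coefficient of $\ddot u$ is the matrix of the positive definite form $\sum\psi_x^2u_x^2+\lambda\sum\chi_y^2U_y^2$. The derivative is thus a regular linear second-order system with Dirichlet conditions, so injectivity implies bijectivity. The implicit function theorem, applied to the kernels $(1-\varepsilon)k_{xy}+\varepsilon/|Y|$, proves (a).

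For (b), the condition $e(sb)>0$ is open, and solutions with fixed boundary values depend continuously on $b$ in $C^2$. So we may assume that $b=b_{y_1}$ in some $\delta$-system. After a disjoint union with the one-point system, there is also a point $y_0$ with $b_{y_0}=0$. Put $\omega=\frac s\lambda\delta_{y_1}+(1-\frac s\lambda)\delta_{y_0}$.

Add a point $z$ to $Y$. Add $r$ states to $X$, each with row $(1-\varepsilon)\omega+\varepsilon\delta_z$. Write their amplitudes as $\sqrt\varepsilon\,\tilde f_i$, where $\tilde f_i$ has the boundary values of $f_i$. Then
$$\chi_y^2=\sum_{x\text{ old}}k_{xy}\psi_x^2+\varepsilon(1-\varepsilon)\omega_y\sum_i\tilde f_i^2\quad(y\ne z),\qquad\chi_z=\varepsilon\Big(\sum_i\tilde f_i^2\Big)^{1/2}.$$
The factor $\varepsilon$ cancels in $b_z$. The equations (4.6) for $(\psi,\tilde f)$ therefore extend smoothly through $\varepsilon=0$. There they reduce to the old system together with $\partial_t^2\tilde f_i/\tilde f_i+\lambda\sum_y\omega_yb_y=0$, which $f_i$ solves.

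The linearization at $\varepsilon=0$ is block triangular. Its diagonal blocks are the old linearization and the invertible operators $u\mapsto f_i^{-2}\partial_t(f_i^2\dot u)$. The implicit function theorem gives $\delta$-systems for small $\varepsilon>0$ with $\tilde f_i\to f_i$ in $C^2$. Hence $b_z\to\ddot\chi/\chi$. ∎

**Lemma 4.3.** *If (4.1) holds, there are a $\delta$-system with strictly positive kernel and a strictly positive probability vector $k_*$ on $Y$ such that*
$$e\Big(\lambda\sum_yk_*(y)\,b_y\Big)<0.$$

*Proof.* By Lemma 4.2(a) and continuity of $e$, it suffices to find $b\in\mathcal B$ with $e(\lambda b)<0$. One then takes $k_*$ close to a point mass. Suppose instead that $e(\lambda b)\ge0$ on $\mathcal B$.

Choose $0<s<\min(\lambda,1)$ with $\lambda\theta^2>\pi^2(1-s^2)$. By concavity, $e(sb)\ge(1-s/\lambda)\pi^2>0$ on $\mathcal B$. Lemma 4.2(b) with $r=1$ then gives $-s\mathcal B\subset\mathcal B$.

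Starting from $b_0=0$, we construct nonnegative functions $b_n\in\mathcal B$ that are symmetric about $t=\frac12$. Given $b_n$, let
$$\ddot f_1=s^2b_nf_1,\qquad f_1(0)=\exp\delta,\quad f_1(1)=1,\qquad f_2(t)=f_1(1-t).$$
Write $(f_1,f_2)=\chi(\cos\vartheta,\sin\vartheta)$. Then $\vartheta(1)-\vartheta(0)=\theta$, and the Wronskian $\chi^2\dot\vartheta$ is constant. Lemma 4.2(b), applied to $-sb_n\in\mathcal B$, gives
$$b_{n+1}:=\ddot\chi/\chi=s^2b_n+\dot\vartheta^2\in\mathcal B.$$

The function $\chi$ is symmetric and convex. So $\dot\vartheta^2$, like $\sin^2\pi t$, is a nonincreasing function of $|t-\frac12|$. Chebyshev's integral inequality and the Cauchy–Schwarz inequality give
$$\int_0^1\dot\vartheta^2\sin^2\pi t\,dt\ge\frac12\int_0^1\dot\vartheta^2dt\ge\frac{\theta^2}2 .$$
Thus $I_n=\int_0^1 b_n\sin^2\pi t\,dt$ satisfies $I_{n+1}\ge s^2I_n+\theta^2/2$, and
$$\liminf_n\lambda I_n\ge\frac{\lambda\theta^2}{2(1-s^2)}>\frac{\pi^2}2 .$$
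But testing $e(\lambda b_n)\ge0$ with $\sin\pi t$ gives $\lambda I_n\le\pi^2/2$, a contradiction. ∎

*Proof of Theorem 4.1(c).* Take the system of Lemma 4.3. By (2.2) and Theorem 3.2(d), $(\psi_x^2)$ is a minimizer between its endpoints. Adjoin a state $*$ with row $k_*$ and no endpoint mass.

If the enlarged data did not condense, a minimizer would live on the old states and would minimize the old problem. By Theorem 3.2(a) it would have the same $b$. Then $e(*)<0$, contradicting Theorem 3.2(b). ∎

## 5. The Critical Dimension ($m=5$)

Now let $X\subset\mathbb R^m$ be compact and convex with nonempty interior. We call the data *regular* if $k(\cdot,y)$ is $C^{1,1}$, uniformly in $y$, and both endpoints have continuous strictly positive densities. We call them *smooth* if, in addition, the densities and the map $x\mapsto k(x,\cdot)\in C(Y)$ are $C^\infty$.

For regular data no state is absent from the endpoints, and condensation means that $\rho_t$ has a part singular to Lebesgue measure. If $Z=\emptyset$, then (3.2) shows that the unique geodesic has a continuous positive density, which is smooth for smooth data.

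### 5.1. Size of the Critical Set

**Theorem 5.1.** *Let the data be regular and $Z\ne\emptyset$. Then $m\ge3$. If $\partial X$ is $C^2$, then $m\ge4$. If $Z$ meets the interior of $X$, then $m\ge5$, and every nonempty compact $S\subset Z\cap\operatorname{int}X$ satisfies*
$$\int_X\operatorname{dist}(x,S)^{-4}\,dx<\infty.\tag{5.1}$$
*In particular $\mathcal H^{m-4}(S)=0$.*

*Proof.* By (3.3), $\int_Xe^{-2}dx<\infty$. For $z\in Z$ put $H(x)=Q_x(\phi_z)$. Then $0\le e\le H$ and $H(z)=0$, and $H$ has a $C^{1,1}$ bound independent of $z$. In particular $e(x)\le C|x-z|$. Since $X$ contains a truncated solid cone with vertex $z$, integrability forces $m\ge3$.

If $z$ is interior, then $\nabla H(z)=0$, so $e(x)\le C|x-z|^2$. This gives $m\ge5$ and (5.1). By (5.1), the $r$-neighborhood of $S$ has volume $o(r^4)$. So $S$ is covered by $o(r^{4-m})$ balls of radius $2r$, and $\mathcal H^{m-4}(S)=0$.

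Finally let $z$ lie on a $C^2$ boundary. Choose coordinates $(x',x_m)$ with $z=0$ and inner normal along $x_m$. The tangential derivatives of $H$ vanish at $0$, so $e\le C(x_m+|x|^2)$. For large $L$ and small $r$, the set $X$ contains
$$\{L|x'|^2<x_m<2L|x'|^2,\ |x'|<r\},$$
and there $e\le C|x'|^2$. Hence $\int_{|x'|<r}|x'|^{-2}dx'<\infty$, which forces $m\ge4$. ∎

### 5.2. Condensation from Smooth Positive Densities

The next theorem shows that integrability is the only obstruction.

**Theorem 5.2.** *Assume (4.1), which holds for every $\delta>0$ when $c_2\ge1/2$. Let $0\le W\in C^{1,1}(X)$ have a nonempty zero set and satisfy $\int_XW^{-2}dx<\infty$. Then there are regular condensing data with weight $c_2$ and $\delta$-close endpoints such that*
$$Z=\{W=0\},\qquad e\ge cW\quad\text{for some }c>0 .$$
*The data are smooth if $W$ is smooth.*

*Proof.* Take the system of Lemma 4.3, with states $j=1,\dots,n$, rows $k_j$, amplitudes $\psi_j$ and extra row $k_*$. Choose disjoint closed balls $B_j\subset\operatorname{int}X\setminus\{W=0\}$. After scaling $W$ and modifying it with a smooth cutoff away from its zeros, we may assume that $0\le W\le1$ and that $W=1$ on every $B_j$.

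Let $(\zeta_j)$ be a smooth partition of unity with $\zeta_j=1$ on $B_j$. Let $\varrho_j$ be a smooth probability density supported in $B_j$. For $0\le\varepsilon\le1$ define
$$k(x,\cdot)=(1-W(x))\,k_*+W(x)\sum_j\zeta_j(x)\,k_j,\qquad\bar\rho_i^\varepsilon=\sum_j\psi_j(i)^2\varrho_j+\varepsilon .$$
The endpoints are $\delta$-close, and the constants in Theorem 3.2(c) do not depend on $\varepsilon$.

The function $e^\varepsilon$ takes a constant value $e_j^\varepsilon$ on $B_j$ and a constant value $e_*^\varepsilon\ge0$ on $\{W=0\}$. Each ball carries endpoint mass bounded away from zero, so (3.3) gives $e_j^\varepsilon\ge c>0$. The potential $V_x$ is linear in the row $k(x,\cdot)$, and the ground-state energy is concave. Therefore
$$e^\varepsilon(x)\ge(1-W)e_*^\varepsilon+W\sum_j\zeta_je_j^\varepsilon\ge cW(x).\tag{5.2}$$
On the relatively open set $U=X\setminus\bigcup_jB_j$, formulas (3.2), (3.3) and (5.2) give
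$$\int_0^1\rho_t^\varepsilon(U)\,dt\le C\varepsilon\int_XW^{-2}dx+\eta^\varepsilon(X).\tag{5.3}$$

Suppose that $\eta^\varepsilon=0$ along a sequence $\varepsilon\downarrow0$. By Lemma 3.4, (5.3) and Fatou's lemma, the problem with $\varepsilon=0$ has a minimizer carried by $\bigcup_jB_j$. This path also minimizes the problem restricted to $\bigcup_jB_j$. So does $\sum_j\psi_j(t)^2\varrho_j$, by Theorem 3.2(d). The two paths thus have the same $b$, and Lemma 4.3 gives $e_*^0<0$. This contradicts Theorem 3.2(b).

Hence the data condense for all small $\varepsilon>0$. Their critical set is nonempty, and by (5.2) it lies in $\{W=0\}$. Since $e^\varepsilon$ is constant on $\{W=0\}$, the two sets coincide. ∎

The secondary space in this construction is finite. One may replace its points by smooth probability densities with disjoint supports in any open subset of $\mathbb R^n$. This leaves the action unchanged and gives a Euclidean secondary space as in [4].

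**Corollary 5.3.** *Fix $c_2\ge1/2$ and $\delta>0$. Smooth condensing data with $\delta$-close endpoints exist*

1. *on the cube $[0,1]^m$ if and only if $m\ge3$;*
2. *on a given $X$ with $C^2$ boundary if and only if $m\ge4$;*
3. *on a given $X$, with condensate in the interior, if and only if $m\ge5$.*

*In each case the data can be chosen so that the geodesic is unique and has an atom at every $t\in(0,1)$. Moreover, a nonempty compact set $S\subset\operatorname{int}X$ is the critical set of some regular condensing data if and only if (5.1) holds.*

*Proof.* Necessity is Theorem 5.1. For sufficiency, apply Theorem 5.2 with the following functions.

1. Take $W=x_1+\dots+x_m$.
2. Take $W=x_m+|x|^2$, in coordinates where $0\in\partial X$ and $X\subset\{x_m\ge0\}$.
3. Take $W=|x-z|^2$ with $z$ interior.

In the stated dimensions $W^{-2}$ is integrable, and $Z$ is a single point.

For a general $S$ we use the regularized distance $\Delta$ of [12, Chapter VI, Theorem 2]. It is smooth off $S$ and comparable to $\operatorname{dist}(\cdot,S)$, and it satisfies $|D^j\Delta|\le C_j\operatorname{dist}(\cdot,S)^{1-j}$. Hence $W=\Delta^2$ is $C^{1,1}$, and $W^{-2}$ is integrable by (5.1). ∎

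**Corollary 5.4.** *In the example of Corollary 5.3(3), the unique geodesic keeps an interior atom under all sufficiently small perturbations of the kernel in $C^2(X;C(Y))$, of the endpoint densities in $C(X)$, and of the weight.*

*Proof.* Consider a sequence of data converging to the example. By Lemma 3.4, $V^n\to V$ in $C^2(X;C[0,1])$, so $e^n\to e$ in $C^2(X)$. Since $e(z)=0$ and $e\ge c|x-z|^2$, the minimum of $e$ is unique and nondegenerate. For large $n$, the nonnegative function $e^n$ therefore has a unique minimum point $z_n\to z$, and $e^n\ge c'|x-z_n|^2$.

By (3.3), the time-integrated densities of the regular parts are at most $C|x-z_n|^{-4}$. They are uniformly integrable because $m\ge5$, and they converge pointwise off $z$. Now (3.4) gives $\eta^n(X)\to\eta(X)>0$, while $Z^n\subset\{z_n\}$. ∎

### 5.3. Consequences for Unbalanced Synchronized Optimal Transport

With $\beta=1$, the Kantorovich UnSyncOT problem of [4, Section 3.2] minimizes
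$$\int_0^1\Big[c_1\int_X(\alpha|u|^2+g^2)\rho\,dx+c_2\int_Y(\alpha|v|^2+h^2)\xi\,dy\Big]dt .$$
The constraints are $\partial_t\rho+\alpha\nabla\cdot(\rho u)=\rho g$ with no flux through the boundary, the corresponding equation for $(\xi,v,h)$, and the relations $\xi=\mathcal T\rho$ and $\xi h=\mathcal T(\rho g)$.

**Corollary 5.5.** *Take any of the one-atom examples in Corollary 5.3, with a Euclidean secondary space, and let $\rho$ be its geodesic.*

*(a) The SyncFR infimum over paths of densities equals (2.1) and is not attained.*

*(b) Let $\rho^\alpha$ be feasible for UnSyncOT, with action within $o(1)$ of the infimum as $\alpha\downarrow0$. Then $\rho_t^\alpha\rightharpoonup\rho_t$ for every $t$. In particular $\|\rho^\alpha_t\|_{L^p}\to\infty$ for all $p>1$ and $t\in(0,1)$.*

*Proof.* (a) Write (3.2) as $\rho^{\rm reg}+a(t)\delta_z$. Replace $\delta_z$ by normalized Lebesgue measure on $B_r(z)\cap X$. By subadditivity, the new primary energy is at most $E[\rho^{\rm reg}]+E[a\delta_z]=E[\rho]$. The secondary energy, which we may compute on the finite space $Y$, converges as $r\to0$ because $k$ is continuous and positive there. So the two infima agree. The only minimizer has an atom.

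(b) Taking $u=v=0$ and using (a) shows that the UnSyncOT infimum is at most $\mathrm{SFR}_{\mathrm K}^2$. The resulting bound on $\iint g^2\rho^\alpha$ bounds the masses, and the Cauchy–Schwarz inequality gives $\alpha\iint|u|\rho^\alpha\le C\sqrt\alpha$.

The curves $\rho^\alpha$ are thus equicontinuous against $C^1$ test functions. Any limit point $(\tilde\rho,\zeta)$ of $(\rho^\alpha,g\rho^\alpha)$ satisfies $\partial_t\tilde\rho=\zeta$ and has the prescribed endpoints. Drop the two transport terms and apply (F2) to $(\tilde\rho,\zeta)$ and to $(\mathcal T\tilde\rho,\mathcal T\zeta)$. This gives $4A[\tilde\rho]\le\mathrm{SFR}_{\mathrm K}^2$, so $\tilde\rho=\rho$. Finally, a sequence bounded in $L^p$ with $p>1$ cannot converge weakly to a measure with an atom. ∎

## 6. Conclusion and Discussion

Synchronization through a Markov kernel replaces the equation $\ddot\psi=0$ of the Fisher–Rao geodesic by a family of Sturm–Liouville equations with a self-consistent potential. Mass that belongs to neither endpoint can appear only where the ground-state energy vanishes. The weight $c_2=1/2$ is the exact point at which this becomes possible between arbitrarily close endpoints. Dimension five is the exact point at which smoothness and positivity stop preventing it in the interior. For regular data it cannot be seen in one or two dimensions, and a total secondary weight of at most $1/3$ excludes it in every dimension.

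Several questions remain open. First, we have not determined the threshold weight when the endpoints are unrestricted. Theorem 4.1(a), together with (4.1) as $\delta\to\infty$, places it between $1/3$ and $(9-\sqrt{65})/2\approx0.469$. Second, the kernels in our sharpness results are constructed for the purpose and depend on $\delta$. It would be useful to locate the transition for a fixed family such as Gaussian kernels. Third, Corollary 5.5 concerns the limit $\alpha\downarrow0$, and it does not decide whether singular geodesics occur at a fixed $\alpha>0$.
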